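# The Price of Intermediate Errors in Divide-and-Conquer Prompting: A Sharp Master Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer (DaC) prompting is recommended for tasks that have many parallel sub-tasks and suffer from intermediate errors. However, the calls that split, check and merge can also err. We determine what reliability costs when every call fails with probability $\varepsilon$. With yes/no answers and independent errors, the optimal number of calls on $n$ items grows as $n^{1+\gamma}$. As $\varepsilon\to0$, we have $\gamma\sim\ln4/\ln(1/\varepsilon)$ for **fact verification** and $\gamma\sim\ln 9/\ln(1/\varepsilon)$ for **the last bit of a sum**. These results also hold for classical noisy formulas. There, the bounds of Pippenger and of Evans and Schulman give only $\gamma=\Omega(\varepsilon)$, and ours show that von Neumann's triplication is asymptotically optimal. With a context window of size $w\to\infty$ and adversarial wrong answers, we prove $\gamma\sim\ln\ln w/\ln w$. In other words, the logarithmic cost of voting must be paid again at every level of the recursion.

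## 1 Introduction

Large language models (LLMs) are increasingly applied to inputs too long for one reliable call. Chain-of-Thought (CoT) prompting works through such an input in a single growing transcript (Wei et al., 2022). DaC prompting splits the task, solves the parts in isolated contexts, and merges the answers.

Zhang et al. (2024) asked when DaC should be preferred. They observed that parallel sub-tasks shorten the context, and concluded that DaC suits tasks that have many such sub-tasks and are prone to intermediate errors. This is an argument that each call errs less often. It leaves open how to keep the final answer correct, since a large recursion tree almost surely contains errors.

The usual remedy is repetition and voting. In DaC, however, a vote is another fallible call, and repeating a call means repeating its whole subtree. We therefore study two research questions:

1. **RQ1: How many calls does DaC need to be reliable, when each call errs with probability $\varepsilon$?**
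2. **RQ2: Can a larger window, with longer sub-answers, remove this cost?**

We answer both by upper and lower bounds whose exponents match, including the leading constant. The upper bounds use classical voting. Our contribution is the lower bounds, which cover all decomposition and merging rules and use no complexity assumption.

## 2 Related Work

### 2.1 Theory of Prompting Strategies

Rizvi-Martel et al. (2025) and Yang et al. (2026) study the power of multi-agent and recursive models with error-free calls. Xu et al. (2026) separate the sources of error in chunked processing. Meyerson et al. (2025) and Aksu (2026) obtain reliability with logarithmic overhead, by voting on or verifying each step. In those analyses the error of a step can be made arbitrarily small. In ours the step that combines the votes is itself a call, so its error never falls below $\varepsilon$.

### 2.2 Computation with Unreliable Components

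Von Neumann (1956) introduced noisy gates and the method of triplication. For small constant noise, a circuit of size $m$ has a reliable version of size $O(m\log m)$ (Dobrushin and Ortyukov, 1977; Pippenger, 1985). A function of sensitivity $s$ needs $\Omega(s\log s)$ noisy gates (Reischuk and Schmeltz, 1991; Gács and Gál, 1994).

DaC corresponds to *formulas*, in which each result is used once. Pippenger (1988) proved that noise increases formula depth by a constant factor, and Feder (1989) extended this to circuits. The strongest bound we know is due to Evans and Schulman (1999). For fan-in $w$, their factor is
$$\frac{\ln w}{\ln\big(w(1-2\varepsilon)^2\big)}=1+\Theta(\varepsilon),$$
and their argument gives the same exponent for formula size. Triplication achieves $1+\Theta(1/\ln(1/\varepsilon))$. We close this gap for formulas computing parity and OR.

These earlier depth bounds follow the signal of one input at a time. We use the fact that all inputs compete for one noisy answer. Our use of Hölder's inequality along a formula is in the spirit of Boppana (1989). Lemma A.4 adapts a smoothing idea of Liggett, Schonmann and Stacey (1997).

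## 3 Preliminary of Divide-and-Conquer Prompting with Errors

The input $x=(x_1,\dots,x_n)$ is a list of sentences, and the task is a yes/no question $f(x)$. A **DaC program with window $w$** has the following form, which abstracts the multi-level solver of Zhang et al. (2024).

> **Algorithm 1: one node, given its prompt**
>
> 1. Read at most $w$ sentences, chosen adaptively.
> 2. Write the prompts of all sub-tasks, possibly none. Allot $b_u\ge1$ answer bits to sub-task $u$, with $\sum_u b_u\le w$.
> 3. Run the sub-tasks recursively, in isolation.
> 4. Return an answer determined by the prompt, the sentences read and the sub-answers.

Each step may be an arbitrary deterministic function, prompts may have any length, and all runs terminate. The root returns one bit. The **cost** $N$ is the largest number of nodes on any input.

Each node is **faulty** independently with probability $\varepsilon\in(0,1/3)$. A mistake in reading, splitting or merging reaches the parent only through the node's answer, so we model it as a corrupted answer.

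- **Independent errors.** All answers are single bits, and a faulty node flips its answer. This includes von Neumann's noisy formulas of fan-in $w$.
- **Adversarial errors.** The answers of faulty nodes are chosen by a randomized adversary that knows the input and the set of faulty nodes. This is a worst-case model of correlated hallucination.

**Definition 1.** A program is **reliable** if it errs with probability at most $1/3$ on every input, against every adversary where applicable.

**Definition 2.** Position $i$ is *sensitive* at $x$ if changing $x_i$ alone can change $f(x)$. The **sensitivity** $s(f)$ is the largest number of sensitive positions at any $x$. For binary inputs, the **average sensitivity** $\bar s(f)$ is the mean number at a uniform $x$.

**Definition 3.** A **regular recursion** is a program that is correct without faults and whose tree is a complete $a$-ary tree with a fixed number $m$ of leaves, where $a\ge2$. The recurrence $T(n)=aT(n/c)$ gives $m=n^{\log_c a}$.

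## 4 Main Theoretic Results

### 4.1 DaC under Independent Errors

**Theorem 4.1.** *Fix $w$ and $\lambda>1$, and let $\gamma=\ln\lambda/\ln(1/\varepsilon)$. For all sufficiently small $\varepsilon$, every program that reliably computes $f$ under independent errors satisfies*

*(a) $wN\ge (s(f)/30)^{1+\gamma}$, if $\lambda<4$;*

*(b) $wN\ge (\bar s(f)/30)^{1+\gamma}$, if $\lambda<9$.*

**Proof Sketch:** The full proof is in Appendix A.2. We divide the variance of each answer among the input positions. A node that follows a single child also inherits that child's variance. It can shed this variance only by requiring several children to change together. Two children protect against errors in one direction, while both directions need three. Hölder's inequality carries this trade-off from the leaves to the root.

**Theorem 4.2.** *Fix $w\ge3$. As $\varepsilon\to0$, every regular recursion with one-bit answers has a reliable version of cost $O\big(m^{1+(\ln9+o(1))/\ln(1/\varepsilon)}\big)$.*

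*Proof.* This is von Neumann's triplication, suitably spaced. Let $B=a^h$ be the largest power of $a$ not exceeding $1/(6\sqrt\varepsilon)$. Cut the tree into slabs of $h$ levels. Replace each sub-task at the top of a slab by a majority node over three copies of it.

Suppose the sub-tasks below a slab err with probability at most $2\varepsilon$. Then each copy errs with probability at most $3B\varepsilon\le\sqrt\varepsilon/2$, and the majority node with probability at most $3\varepsilon/4+\varepsilon\le2\varepsilon$. The number of leaves grows by a factor of at most $3^{1+\ln m/\ln B}$. ∎

This answers **RQ1**:

*In the worst case, errors multiply the exponent of a recursion by $1+(\ln9+o(1))/\ln(1/\varepsilon)$. To halve the excess exponent, the error rate must be squared.*

### 4.2 DaC under Adversarial Errors

With long answers, a node could pass on lists of suspect sentences, confidence scores or checksums, and leave the voting to its ancestors. Against adversarial errors, none of these improves the leading term.

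**Theorem 4.3.** *Fix $\varepsilon$. There is $c>0$ such that, as $w\to\infty$, every program that reliably computes $f$ under adversarial errors satisfies*
$$N\ge\big(c\,s(f)/w\big)^{1+(1-o(1))\ln\ln w/\ln w}.$$

**Proof Sketch:** The full proof is in Appendix A.3. Suppose a change in the input affects only a few of the sub-tasks below some node. Faulty nodes can then plant many decoys that look like this change. The node's answer is too short to record them all, so one further, real change goes almost unnoticed. A change must therefore affect about $\ln w$ sub-tasks to survive, and this holds again at every scale.

**Theorem 4.4.** *Fix $\varepsilon$. Consider a regular recursion whose answers have $b$ bits and whose inner nodes read at most $b$ sentences, where $a,b\le w^{o(1)}$. Under adversarial errors it has a reliable version of cost*
$$O(\ln w)\cdot m^{1+(1+o(1))\ln\ln w/\ln w}.$$

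*Proof.* Choose an odd $\rho=O(\ln w)$ with $w\Pr[\mathrm{Bin}(\rho,1/3)>\rho/2]\le1/3-\varepsilon$. Let $B=a^h$ be the largest power of $a$ with $Bb\rho\le w$, so that $B=w^{1-o(1)}$. One new node simulates a slab of $h$ levels. It issues $\rho$ copies of each sub-task below the slab and uses their majority answers.

Call a node *sound* if it is not faulty and each of its sub-tasks has a majority of sound copies. Sound nodes answer correctly, and soundness is independent across disjoint subtrees. By induction, each node is sound with probability at least $2/3$. The number of leaves grows by a factor of at most $\rho^{1+\ln m/\ln B}$. ∎

This answers **RQ2**:

*A larger window reduces the number of levels to about $\ln m/\ln w$, but the cost per level remains a factor $(\ln w)^{1+o(1)}$.*

### 4.3 DaC vs. CoT

In a CoT transcript, an earlier result can be read by many later steps. Keep the same window and the same independent errors, but allow this reuse. The program becomes a noisy circuit, so $O(n\log n)$ calls suffice for parity and OR when $w\ge3$ and $\varepsilon$ is small (Pippenger, 1985). Table 1 therefore measures the price of letting only one call read each answer.

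| Errors | Limit | Task | Optimal excess exponent $\gamma$ |
|---|---|---|---|
| Independent | $\varepsilon\to0$, fixed $w\ge2$ | Fact verification | $(\ln4+o(1))/\ln(1/\varepsilon)$ |
| Independent | $\varepsilon\to0$, fixed $w\ge3$ | Last bit of a sum | $(\ln9+o(1))/\ln(1/\varepsilon)$ |
| Adversarial | $w\to\infty$, fixed $\varepsilon$ | Both | $(1+o(1))\ln\ln w/\ln w$ |

*Table 1: Reliable DaC costs $n^{1+\gamma}$, up to factors independent of $n$.*

## 5 Case Studies

Both tasks below have sensitivity $n$, and both have binary recursions with $O(n/w)$ leaves when $n\ge w$. Theorems 4.3 and 4.4 thus give the last row of Table 1.

### 5.1 Case 1: Arithmetic

The last bit of a sum of $n$ numbers is the parity of their last bits. Parity has average sensitivity $n$, so Theorems 4.1(b) and 4.2 give the second row.

A formula of fan-in 3 and depth $d$ has at most $3^d$ gates. The construction in Theorem 4.2, with $a=3$, adds one level per slab. Hence we also obtain the optimal depth.

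**Corollary 5.1.** *The least depth of a reliable $\varepsilon$-noisy formula of fan-in 3 for parity is*
$$\Big(1+\frac{2+o(1)}{\log_3(1/\varepsilon)}\Big)\log_3n\pm O(1),$$
*where $o(1)$ refers to $\varepsilon\to0$.*

### 5.2 Case 2: Fact Verification

Here the question is whether some sentence is false, which is the OR of $n$ verdicts. The next proposition matches Theorem 4.1(a).

**Proposition 5.2.** *With $w=2$, fact verification has a reliable program of cost $O_\varepsilon\big(n^{1+(\ln4+o(1))/\ln(1/\varepsilon)}\big)$.*

*Proof.* Let $L=\lceil\log_2(1/\varepsilon)\rceil$ and $B=\lfloor1/(6\sqrt\varepsilon)\rfloor$. Start from nodes that read one sentence. A *stage* joins $B$ programs for disjoint ranges by a balanced OR tree, and then takes the AND of two copies of the result.

If the false-alarm probability is at most $5\varepsilon$ before a stage, it is at most $(6B\varepsilon)^2+\varepsilon\le2\varepsilon$ afterwards. The miss probability $q$ grows to at most $2(q+L\varepsilon)+\varepsilon$. Starting from $q\le2\varepsilon$, it stays $O(L\varepsilon^{3/4})\le\sqrt\varepsilon$ for $\lfloor L/4\rfloor$ stages.

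After each such run of stages, take the OR of two copies. This restores $q\le2\varepsilon$, with false-alarm probability at most $5\varepsilon$. So $t$ stages cover $B^t$ sentences at cost $O(B^t2^{t(1+O(1/L))})$. ∎

## 6 Conclusions

We determined the asymptotic cost of intermediate errors in DaC prompting. It is polynomial even for tasks made entirely of parallel sub-tasks. It shrinks only slowly as calls become more accurate or windows become longer. Allowing several calls to read the same sub-answer reduces it to a logarithmic factor.

## References

- H. Aksu. 2026. Odds law: The decomposition algebra. arXiv:2606.15712.
- R. Boppana. 1989. Amplification of probabilistic Boolean formulas. *Advances in Computing Research* 5.
- R. Dobrushin and S. Ortyukov. 1977. Upper bound for the redundancy of self-correcting arrangements of unreliable functional elements. *Problems of Information Transmission* 13.
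- W. Evans and L. Schulman. 1999. Signal propagation and noisy circuits. *IEEE Trans. Inf. Theory* 45.
- T. Feder. 1989. Reliable computation by networks in the presence of noise. *IEEE Trans. Inf. Theory* 35.
- P. Gács and A. Gál. 1994. Lower bounds for the complexity of reliable Boolean circuits with noisy gates. *IEEE Trans. Inf. Theory* 40.
- T. Liggett, R. Schonmann and A. Stacey. 1997. Domination by product measures. *Annals of Probability* 25.
- E. Meyerson et al. 2025. Solving a million-step LLM task with zero errors. arXiv preprint.
- N. Pippenger. 1985. On networks of noisy gates. *FOCS*.
- N. Pippenger. 1988. Reliable computation by formulas in the presence of noise. *IEEE Trans. Inf. Theory* 34.
- R. Reischuk and B. Schmeltz. 1991. Reliable computation with noisy circuits and decision trees: a general $n\log n$ lower bound. *FOCS*.
- M. Rizvi-Martel, S. Bhattamishra, N. Rathi, G. Rabusseau and M. Hahn. 2025. Benefits and limitations of communication in multi-agent reasoning. arXiv:2510.13903.
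- J. von Neumann. 1956. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*.
- J. Wei et al. 2022. Chain-of-thought prompting elicits reasoning in large language models. *NeurIPS*.
- Z. Xu et al. 2026. When does divide and conquer work for long context LLM? A noise decomposition framework. *ICLR*.
- C. Yang, N. Srebro and Z. Li. 2026. Recursive models for long-horizon reasoning. arXiv:2603.02112.
- Y. Zhang, L. Du, D. Cao, Q. Fu and Y. Liu. 2024. An examination on the effectiveness of divide-and-conquer prompting in large language models. arXiv:2402.05359.

## A Appendix

### A.1 Discussions and Limitations

**Scope.** The lower bounds concern programs of the form of Algorithm 1. They do not apply if error-free code counts the votes, if sub-answers are reused, or if a node returns to the input after seeing them.

**Error models.** We take $\varepsilon$ as given, so our results are compatible with short contexts lowering it. Theorem 4.3 uses coordination between faulty nodes, whereas Theorem 4.1 involves no adversary. The constants are asymptotic, and we report no experiments.

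**Open cases.** We do not determine the exact exponent when both $\varepsilon$ and $w$ are fixed, or the constant for parity with $w=2$.

### A.2 Proof of Theorem 4.1

In this section, asymptotic notation refers to $\varepsilon\to0$ with $w$ and $\lambda$ fixed. It is uniform in everything else.

**One node.** Let the sub-answers $X_1,\dots,X_k$, with $k\le w$, be independent bits with means $p_j\in(0,1)$ and variances $V_j$. Let $h$ be the Boolean merge function. The node outputs 1 with probability
$$g(X)=\varepsilon+(1-2\varepsilon)h(X)=\sum_SD_S\prod_{j\in S}(X_j-p_j).$$
Write $D_j=D_{\{j\}}$ and $V_S=\prod_{j\in S}V_j$. The variance of the answer is $V=\varepsilon(1-\varepsilon)+\sum_{S\ne\emptyset}D_S^2V_S$. Define
$$R=V-\sum_jD_j^2V_j\ \ge\ \varepsilon/2,\qquad K_j=D_j^2+\frac{R}{(w+1)V_j}.$$
Then $K_j=\Omega(\varepsilon)$, and
$$\sum_jK_jV_j+\frac{\varepsilon}{2(w+1)}\le V.\tag{1}$$

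Let $\partial_A$ be the mixed discrete derivative in a nonempty set $A$ of coordinates. By orthogonality, $V_A\,\mathbb E(\partial_Ag)^2=\sum_{S\supseteq A}D_S^2V_S$. This is at most $R$ if $|A|\ge2$, and at most $(w+1)K_jV_j$ if $A=\{j\}$. In both cases,
$$\prod_{j\in A}K_j\ge\Omega(\varepsilon^{|A|-1})\;\mathbb E(\partial_Ah)^2.\tag{2}$$

Now take a second product distribution, and mark its quantities with primes. Put $\delta_j=|p_j-p_j'|$ and $\Delta=|\mathbb Eg-\mathbb E'g|$. We couple $X$ and $X'$ independently in each coordinate, with $\Pr[X_j\ne X_j']=\delta_j$. Then $\Delta\le\Pr[h(X)\ne h(X')]$.

**Lemma A.1.** $\Delta\le\sum_j\delta_j(6+|D_j|)/7$.

*Proof.* Let $e_1,e_2,e_3$ be the elementary symmetric polynomials in the $\delta_j$. If $e_1>2$, the right side exceeds 1. Otherwise, Bonferroni's inequality and $e_3\le e_1e_2/3$ give
$$\Delta\le e_1-e_2+e_3\le e_1-e_2/3.$$
Next, change the means one at a time. The function $\partial_jg$ takes values in $[-1,1]$ and initially has mean $D_j$. When coordinate $j$ is changed, this mean has moved by at most $2\sum_{i<j}\delta_i$. Therefore $\Delta\le\sum_j|D_j|\delta_j+2e_2$. Add six times the first bound to the second. ∎

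The constants 4 and 9 come from the next lemma. We write $u(A)=\sum_{j\in A}u_j$.

**Lemma A.2.** *Let $u,u'$ be nonnegative weights on a set $S$ of size $\ell\ge2$.*

*(a) If $u(S)\ge1$, then $\sum_j4^{u_j}\ge4$.*

*(b) If every $A\subseteq S$ has $u(A)\ge1$ or $u'(S\setminus A)\ge1$, then $\sum_j3^{u_j+u_j'}\ge9$.*

*Proof.* (a) By AM–GM, the sum is at least $\ell\,4^{1/\ell}\ge4$.

(b) Put $v=u+u'$. The hypothesis gives $u(S)\ge1$ and $u'(S)\ge1$. We may assume that every $v_j<2$.

First let $\ell\le3$. We claim that $v(S)\ge3$.

- If some $u_j\ge1$, then $u_j'<1$, so $u(S\setminus\{j\})\ge1$ and $u(S)\ge2$. The case $u'_j\ge1$ is symmetric.
- Otherwise $u(S\setminus\{j\})\ge1$ and $u'(S\setminus\{j\})\ge1$ for every $j$. Summing over $j$ gives $u(S),u'(S)\ge\ell/(\ell-1)\ge3/2$.

AM–GM now gives the lower bound $\ell\,3^{3/\ell}\ge9$.

Next let $\ell\ge4$. Order the indices by increasing $\phi_j=u_j/v_j$, with $0/0=0$. Let $j$ be the first index with $u_1+\dots+u_j\ge1$. By hypothesis, $u_j'+\dots+u_\ell'\ge1$. Hence
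$$\phi_j(v_1+\dots+v_j)\ge1,\qquad(1-\phi_j)(v_j+\dots+v_\ell)\ge1,$$
so $v(S)+v_j\ge4$. Split the term $3^{v_j}$ into two halves and apply AM–GM. The sum is at least
$$(\ell+1)(81/4)^{1/(\ell+1)}\ge5(81/4)^{1/5}>9.\qquad∎$$

**Lemma A.3 (transfer).** *In case (a) of Theorem 4.1, let $\bar K_j=K_j$. In case (b), let $\bar K_j=\sqrt{K_jK_j'}$. For small $\varepsilon$,*
$$\Delta\le\sum_j\bar K_j^{\gamma}\,\delta_j.$$

*Proof.* Let $\lambda_0=4$ in case (a) and $\lambda_0=9$ in case (b). Write $\bar K_j=\varepsilon^{E_j}$. Then $\bar K_j^\gamma=\lambda^{-E_j}$ and $E_j\le1+o(1)$. Set
$$\mu=\min\{0.08,\ (\lambda_0/\lambda)^{1/100}-1\},\qquad\beta=\mu/(3w).$$
Call $j$ *weak* if $E_j>\beta/84$, and *strong* otherwise. We first prove
$$\Delta\le\sum_{j\text{ strong}}\delta_j+\sum_{j\text{ weak}}(\lambda^{-E_j}-\beta)\,\delta_j.\tag{3}$$

*Step 1: rare outcomes.* Let $\sigma=\sum_{j\text{ weak}}\delta_j$. Consider an outcome $(y,y')$ of the coupling such that $h(y)\ne h(y')$ and the set $S=\{j:y_j\ne y'_j\}$ contains only weak indices. Call it *rare* if its probability is at most $\sigma/\ln(1/\varepsilon)$. There are at most $4^w$ outcomes, so the rare ones have total probability at most $\beta\sigma$.

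If $S=\{j\}$, the outcome has probability at most
$$\delta_j\min\{\mathbb E(\partial_jh)^2,\ \mathbb E'(\partial_jh)^2\}.$$
By (2) this is $O(\bar K_j)\delta_j=O(\varepsilon^{\beta/84})\sigma$, so the outcome is rare.

*Step 2: the other outcomes.* Fix such an outcome that is not rare, so that $|S|\ge2$. Its probability is a product of one factor per coordinate, and at least two factors are at most $\sigma$. Every factor therefore exceeds $1/\ln(1/\varepsilon)$. In particular, $\Pr[X=y]$ and $\Pr[X'=y']$ are at least $\varepsilon^{o(1)}$.

Write $K_j=\varepsilon^{1-u_j}$ and $K_j'=\varepsilon^{1-u_j'}$, so that $u_j,u_j'\ge-o(1)$. Let $A\subseteq S$.

- Suppose flipping $A$ in $y$ changes $h$. Take a minimal $A_0\subseteq A$ with this property. Then $\partial_{A_0}h(y)=\pm1$, so (2) gives $u(A_0)\ge1-o(1)$. Hence $u(A)\ge1-o(1)$.
- Otherwise, flipping $S\setminus A$ in $y'$ changes $h$. In the same way, $u'(S\setminus A)\ge1-o(1)$.

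The set $A=S$ falls under the first case. After adding $o(1)$ to every weight, Lemma A.2 applies and gives
$$\sum_{j\in S}\lambda_0^{-E_j}\ge1-o(1).$$
If every $E_j$ in this sum is at least $1/100$, replacing $\lambda_0$ by $\lambda$ gains a factor of at least $1+\mu$. Otherwise one term $\lambda^{-E_j}$ exceeds $0.97$, and another is at least $1/9-o(1)$. In either case $\sum_{j\in S}\lambda^{-E_j}\ge1+\mu-o(1)$, so
$$\sum_{j\in S}(\lambda^{-E_j}-2\beta)\ge1.$$

Give each strong index the charge 1, and each weak index the nonnegative charge $\lambda^{-E_j}-2\beta$. Outside the rare outcomes, $h(X)\ne h(X')$ implies that the differing coordinates have total charge at least 1. Taking expectations and adding $\beta\sigma$ proves (3).

*Step 3: strong indices.* Let $d_j=|D_j|$ in case (a), and $d_j=\min(|D_j|,|D_j'|)$ in case (b). Then $\bar K_j\ge d_j^2$. Average Lemma A.1 with its primed version to get
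$$\Delta\le\sum_j\Big(1-\frac{1-d_j}{14}\Big)\delta_j.$$
Add $\beta$ times this bound to $1-\beta$ times (3). A weak index receives a coefficient of at most $\lambda^{-E_j}$. A strong index receives $1-\beta(1-d_j)/14$, which is at most $\bar K_j^\gamma$:

- If $d_j\ge1/2$, then $\bar K_j^\gamma\ge d_j^{2\gamma}\ge1-4\gamma(1-d_j)$, and $\gamma\to0$.
- If $d_j<1/2$, then $\bar K_j^\gamma\ge9^{-\beta/84}\ge1-\beta/28$. ∎

**The whole tree.** Let $v$ be a node of the run on $x$, and let $V_v(x)$ be the variance of its answer. Let $z_v(x,i)$ count the nodes in its subtree that read position $i$. Put $\eta=\varepsilon/(2w(w+1))$, and define the *share* of position $i$ by
$$q_v(x,i)=\eta\cdot\mathbf 1[v\text{ reads }i]+\sum_{j\text{ child of }v}K_j(x)\,q_j(x,i).$$
By (1) and induction, $\sum_iq_v(x,i)\le V_v(x)\le1$.

Let $x'$ differ from $x$ only at position $i$. Put $\bar q_v=q_v(x,i)$ in case (a), and $\bar q_v=\sqrt{q_v(x,i)q_v(x',i)}$ in case (b). Consider a node $v$ none of whose proper ancestors reads $i$. It occurs in both runs. Let $\Delta_v$ be the absolute difference of its two mean answers. We claim that
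$$\Delta_v\le\eta^{-\gamma}\,z_v(x,i)^{1-\gamma}\,\bar q_v^{\,\gamma}.\tag{4}$$
If $v$ reads $i$ in one run, it does so in both, and the right side is at least 1. Otherwise $v$ has the same children and the same merge function in both runs. Lemma A.3, induction and Hölder's inequality give
$$\Delta_v\le\eta^{-\gamma}\sum_jz_j^{1-\gamma}(\bar K_j\bar q_j)^\gamma\le\eta^{-\gamma}z_v^{1-\gamma}\Big(\sum_j\bar K_j\bar q_j\Big)^\gamma.$$
The last sum is at most $\bar q_v$, by Cauchy–Schwarz in case (b). This proves (4).

At the root, reliability gives $\Delta_v\ge1/3$ whenever $f(x)\ne f(x')$. We also have $\sum_iz_v(x,i)\le wN$, and $\eta^{-\gamma}\le10$ for small $\varepsilon$.

For (a), sum (4) over the sensitive positions of a most sensitive input. Hölder's inequality gives $s(f)/3\le10(wN)^{1-\gamma}$.

For (b), sum over the sensitive positions of $x$ and average over uniform $x$. Flipping a coordinate preserves the uniform distribution, so Cauchy–Schwarz gives $\mathbb E_x\sum_i\bar q_v\le1$. Hence $\bar s(f)/3\le10(wN)^{1-\gamma}$.

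Both claims follow, since $(1-\gamma)(1+\gamma)\le1$. ∎

### A.3 Proof of Theorem 4.3

We begin with two lemmas about decoys. Consider a finite set of *patterns* $\pi$, each with a support $S_\pi$ in a finite set $U$. Let $C=(C_\pi)$ be independent Poisson counts with means $\nu_\pi$. Write $C+\pi$ for $C$ with $C_\pi$ increased by one. We use the standard identity
$$\mathbb E[C_\pi\,\psi(C)]=\nu_\pi\,\mathbb E\,\psi(C+\pi).\tag{5}$$

**Lemma A.4.** *Let $\alpha\in(0,1)$. Suppose all supports have size at most $r$, and $\sum_{\pi:u\in S_\pi}\nu_\pi\le(\alpha/2)^r$ for each $u$. Then $\bigcup_{\pi:C_\pi>0}S_\pi$ can be coupled inside a random set that contains each element independently with probability $\alpha$.*

*Proof.* Enlarge the union to a set $Y$ by adding each element independently with probability $\alpha/2$. Fix $u$ and $y\subseteq U\setminus\{u\}$, and let $\mathcal E$ be the event $Y\setminus\{u\}=y$.

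Take a pattern $\pi$ whose support $S$ contains $u$. It can be present on $\mathcal E$ only if $S\setminus\{u\}\subseteq y$. In that case (5) gives
$$\Pr[C_\pi>0,\ \mathcal E]\le\nu_\pi\Pr[Y\setminus S=y\setminus S].$$
The independent additions give $\Pr[\mathcal E]\ge(\alpha/2)^{r-1}\Pr[Y\setminus S=y\setminus S]$. Therefore
$$\Pr[u\in Y\mid\mathcal E]\le\alpha/2+(\alpha/2)^{-(r-1)}(\alpha/2)^r=\alpha.$$
By averaging, the bound persists when we condition on fewer coordinates. Revealing the elements one at a time gives the coupling. ∎

**Lemma A.5.** *Let $O$ be a $b$-bit function of $C$ and of independent randomness. Let $P$ be its law, and let $P^\pi$ be its law when $C$ is replaced by $C+\pi$. Then $\sum_\pi\nu_\pi\,\mathrm{TV}(P^\pi,P)^2\le b$.*

*Proof.* Assume $\nu_\pi>0$, and put $\ell(o)=P^\pi(o)/P(o)$. By (5), $\mathbb E[C_\pi\mid O=o]=\nu_\pi\ell(o)$.

A law with mean $\nu\ell$ has KL divergence at least $\nu(\ell\ln\ell-\ell+1)$ from $\mathrm{Poisson}(\nu)$. This follows by applying the variational formula for KL divergence to linear functions. Averaging over $o$ gives $I(C_\pi;O)\ge\nu_\pi\,\mathrm{KL}(P^\pi\|P)$.

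The counts are independent, so $\sum_\pi I(C_\pi;O)\le I(C;O)\le b\ln2$. Pinsker's inequality finishes the proof. ∎

**Setup.** Fix an input $x$ with $s=s(f)$ sensitive positions. For each such position $i$, fix an input $x^i$ that differs from $x$ only there and has the opposite answer. For a node $v$ of the run on $x$, let $N_v$ be its subtree size and $b_v$ its answer length.

Let $r\ge9$ be an integer, and put
$$\alpha=\varepsilon/2,\qquad H=1+\lceil\alpha^{-1}\ln r\rceil,\qquad M=r^2\alpha^{-2}(2/\alpha)^r.$$
Define $\gamma\in(0,1)$ by $(wHM)^\gamma=r/8$, and set
$$\kappa=8w(HM)^\gamma,\qquad\Phi_v=\kappa N_v^{1-\gamma}b_v^\gamma.$$

Give each node two independent coins, its *own* coin and its *spare* coin, each up with probability $\alpha$. Since $2\alpha\le\varepsilon$, the adversary can generate them so that every node with a coin up is faulty. A law for the answer of $v$ is **attainable on $y$** if an adversary can produce it when the prompt of $v$ is run on $y$. The adversary must act only at nodes with a coin up, and must ignore the spare coin of $v$.

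**Lemma A.6.** *For every $v$ there are a law $P_v$ attainable on $x$, laws $Q_{v,i}$ attainable on $x^i$, and numbers $\delta_{v,i}\in[0,1]$ such that*
$$Q_{v,i}\ge(1-\delta_{v,i})P_v\quad\text{pointwise},\qquad\sum_i\delta_{v,i}\le\Phi_v.$$

*Proof.* We use induction on $N_v$.

*Step 1: the frontier.* Let $T$ consist of the nodes $t$ in the subtree of $v$ that have depth less than $H$ below $v$ and satisfy $N_t>N_v/(Mb_v)$. This set is connected and contains $v$. It has at most $Mb_v$ nodes at each depth. Thus $|T|\le\min(N_v,HMb_v)$, which gives
$$w|T|\le\Phi_v/8.\tag{6}$$

The *frontier* consists of the children of nodes in $T$ that lie outside $T$. It may be empty. Its subtrees are disjoint, and its answers have at most $w|T|$ bits in total. Hölder's inequality gives
$$\Psi:=\sum_{u\text{ in the frontier}}\Phi_u\le\kappa N_v^{1-\gamma}(wHMb_v)^\gamma=r\Phi_v/8.\tag{7}$$

Call a frontier node $u$ *light* if $N_u\le N_v/(Mb_v)$. The other frontier nodes have depth exactly $H$, and we call them *deep*. Since $b_u\le w$, a light node satisfies
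$$\Phi_u\le\frac{(wM)^\gamma\,\Phi_v}{Mb_v}\le\frac{r\Phi_v}{8Mb_v}=:\Phi_*.$$

*Step 2: patterns.* By induction, the laws $Q_{u,i}$ on the frontier can be generated as follows. Draw independent $Z_u\sim P_u$. Independently, *activate* each $u$ with probability $\delta_{u,i}$. An activated node answers from the residual law, which is proportional to $Q_{u,i}-(1-\delta_{u,i})P_u$. Every other node answers $Z_u$. The adversary can sample these auxiliary variables conditionally on the answers it attains.

Let the random pattern $\pi_i$ record the activated light nodes, which form its support, and their answers. For each pattern with $1\le|S_\pi|\le r$, define
$$\omega_\pi=\sum_i\Pr[\pi_i=\pi],\qquad\nu_\pi=(\alpha/2)^r\,\omega_\pi/\Phi_*.$$
Then $\sum_\pi\omega_\pi\le\Psi$, and $\sum_{\pi:u\in S_\pi}\omega_\pi\le\Phi_*$ for each light $u$. By Lemma A.4, the adversary can draw the counts $C$ so that every node covered by a present pattern has its spare coin up. It uses only the spare coins of light nodes and private randomness to do so.

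*Step 3: the adversary on $x$.* Assign answers to the frontier as follows. A node covered by present patterns takes the smallest answer they prescribe for it. Any other node takes $Z_u$. Merge these answers through $T$ by the error-free rules of the run on $x$, and call the result $F(Z,C)$.

Let $P_v$ be the law of $F(Z,C)$. It is attainable on $x$. Let $P^\pi$ be the law of $F(Z,C+\pi)$, with $P^\pi=P_v$ for the empty pattern. Put
$$\tau_i=\sum_{\pi:\,1\le|S_\pi|\le r}\Pr[\pi_i=\pi]\;\mathrm{TV}(P^\pi,P_v).$$
Cauchy–Schwarz, Lemma A.5, (7) and the choice of $M$ give
$$\sum_i\tau_i\le\sqrt{\Psi\,b_v\,\Phi_*\,(2/\alpha)^r}\le\alpha\Phi_v/8.\tag{8}$$

*Step 4: the adversary on $x^i$.* It attains $Q_{u,i}$ at each frontier node and draws $C$ as before. Nodes below a reader of $i$ may be absent from this run. The adversary simulates those nodes and their coins privately.

Call the values occurring in the evaluation of $F(Z,C+\pi_i)$ *ideal*. The adversary controls the nodes covered by $C$, so it can give every light node its ideal value. It also *resets* to its ideal value every node of $T\setminus\{v\}$ whose own coin is up.

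A *source* is a node of $T$ that reads $i$ on $x$, or an activated deep node. A source *leaks* if no node strictly between it and $v$ is reset. In particular, $v$ leaks if it is a source.

Suppose nothing leaks, and consider the nodes of $T$ connected to $v$ through non-reset nodes. None of them reads $i$, so they split and merge as on $x$. Every answer entering this connected part is ideal. Hence the unaltered answer of $v$ is $F(Z,C+\pi_i)$.

Let $e_i$ be the probability that something leaks or that $|S_{\pi_i}|>r$. Counting readers, deep nodes and large supports separately, and using Markov's inequality for the last, we get
$$\sum_ie_i\le w|T|+(1-\alpha)^{H-1}\Psi+\Psi/r\le3\Phi_v/8,\tag{9}$$
by (6), (7) and $(1-\alpha)^{H-1}\le1/r$.

Leaking is independent of $(Z,C,\pi_i)$. So the law of the unaltered answer of $v$ dominates the measure
$$G=\Pr[\text{no leak}]\sum_{\pi:\,|S_\pi|\le r}\Pr[\pi_i=\pi]\,P^\pi,$$
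which has mass $1-e_i$. The deficit $J=((1-e_i)P_v-G)_+$ has mass $\theta\le\tau_i$.

*Step 5: filling the deficit.* If $\theta>\alpha$, leave the answer unaltered and take $\delta_{v,i}=1$. Otherwise, when the own coin of $v$ is up, answer from the law $(1-\theta/\alpha)P_v+J/\alpha$. The resulting law satisfies
$$Q_{v,i}\ge(1-\alpha)(G+J)+(\alpha-\theta)P_v\ge(1-e_i-\theta)P_v.$$
In both cases we can take $\delta_{v,i}\le e_i+\tau_i/\alpha$. By (8) and (9), $\sum_i\delta_{v,i}\le\Phi_v/2$. ∎

**Conclusion.** Apply Lemma A.6 at the root, where $b_v=1$. By reliability, the answer $f(x)$ has probability at least $2/3$ under $P_v$ and at most $1/3$ under each $Q_{v,i}$. Thus $\delta_{v,i}\ge1/2$ for every sensitive $i$. It follows that $s/2\le\kappa N^{1-\gamma}$, so
$$N\ge\big(s/(2\kappa)\big)^{1+\gamma}.$$

Finally, take $r=\lfloor\ln w/\ln\ln w\rfloor$. For fixed $\varepsilon$ we have $\ln(HM)=O(r)=o(\ln w)$. Hence $\gamma=(1-o(1))\ln\ln w/\ln w$ and $\kappa=O(w)$, which proves Theorem 4.3. ∎
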